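\documentclass{article}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{cond}[theorem]{Condition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Compact Linearization beyond Right Hand Side Two:\\
The Cost of Approximating the Standard Linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The compact linearization of a cardinality equation $x_1+\dots+x_n=b$ has $n$
constraints and is known to imply the standard linearization inequalities if
$b\le 2$. For $3\le b\le n/2$, it implies them only up to a factor of $b-1$. In
this range, we determine within a factor $O(\log n)$ how many constraints a
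linearization of all pairwise products needs in order to achieve a given factor
$\rho$. Continuous auxiliary variables are permitted, and variable bounds are
not counted. For fixed $b$ and $\rho$, the answer is $n$ if $\rho\ge b-1$, it is
$\Theta(n\log n)$ if $1<\rho<b-1$, and it is $\Theta(n^2)$ if $\rho=1$. If $b$
and $\tau$ are fixed and only $\tau n$ auxiliary variables are permitted, the
cheapest improvement on the factor $b-1$ takes
$\Theta(n^{1+1/(\lfloor\tau\rfloor+1)})$ constraints. The $O(n\log n)$
inequalities can be used for any binary quadratic problem whose solutions have a
bounded number of ones.
\end{abstract}

\section{Introduction}

The usual way to pass a binary quadratic problem (BQP) to a mixed-integer linear
programming solver goes back to \citet{Fortet} and \citet{GW}. A variable
$y_{ij}\in[0,1]$ replaces the product $x_ix_j$ and is tied to its factors by
\begin{equation}\label{eq:std}
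 y_{ij}\le x_i,\qquad y_{ij}\le x_j,\qquad y_{ij}\ge x_i+x_j-1 .
\end{equation}
With $n$ binary variables, this \emph{standard linearization} has up to
$3\binom n2$ constraints.

Smaller formulations either give up the product variables, as in \citet{Glover},
or exploit the constraints of the problem. The \emph{compact linearization} of
\citet{Liberti} and \citet{M16} is of the second kind. It multiplies assignment
constraints by variables, as the reformulation-linearization technique of
\citet{AS} does. \citet{M17} showed that this remains correct for all equations
with positive coefficients. For unit coefficients and right hand side one, and
under a further assumption for right hand side two, he also proved that the
continuous relaxation implies~\eqref{eq:std} (Theorems~4 and~5 there). He
pointed out that this property does not extend to the general case. The later
generalizations \citep{M18,M21} likewise establish it in special cases only.

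In this paper, we ask how much of the property can be recovered, and at what
price. Let $N=\{1,\dots,n\}$, let $X\subseteq\{0,1\}^N$ be given by linear
constraints, and let $Q$ be a set of pairs of distinct indices. We write
$y_{ij}=y_{ji}$. A \emph{linearization with $m$ constraints} is a polyhedron in
the variables $x\in[0,1]^N$, $y\in[0,1]^Q$ and continuous \emph{auxiliary
variables} $z$. It is described by the original constraints, arbitrary bounds on
the individual auxiliary variables, and $m$ further linear equations or
inequalities. Every $x\in X$ must extend to a point of the polyhedron, and every
such extension must satisfy $y_{ij}=x_ix_j$ on $Q$. For $\rho\ge1$, we call the
linearization \emph{$\rho$-strong} if all of its points satisfy
\begin{align}
 y_{ij}\le\rho x_i,\quad y_{ij}&\le\rho x_j
   &&\text{for all }\{i,j\}\in Q,\label{eq:up}\\
 y_{ij}&\ge\rho\,(x_i+x_j-\rho)
   &&\text{for all }\{i,j\}\in Q.\label{eq:low}
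\end{align}
These are the inequalities of \citet{McC} for the box $[0,\rho]^2$. They equal
\eqref{eq:std} for $\rho=1$ and become weaker as $\rho$ grows. For $\rho\ge2$,
the variable bounds already imply~\eqref{eq:low}. The meaning of $\rho$ for
linear programming bounds is explained in Sect.~\ref{ss:sub}.

The basic case left open by Mallach's theorems is the \emph{cardinality problem}
\[
 X=\Big\{x\in\{0,1\}^N:\ \sum_{i\in N}x_i=b\Big\},\qquad
 Q=\binom N2,\qquad 3\le b\le n/2 .
\]
Its compact linearization consists of the $n$ equations
\begin{equation}\label{eq:cmp}
 \sum_{i\ne j}y_{ij}=(b-1)\,x_j\qquad\text{for all }j\in N ,
\end{equation}
and is evidently $(b-1)$-strong. It is no stronger, because it contains the
point with $x_1=x_2=1/(b-1)$, $y_{12}=1$, and $y_{1h}=y_{2h}=0$ for $h\ge3$, in
which the remaining $x_h$ are all equal and the remaining $y_{hh'}$ are all
equal.

Let $m^*(n,b,\rho)$ be the least number of constraints of a $\rho$-strong
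linearization of the cardinality problem. We show that, for fixed $b\ge3$ and
$\rho$,
\[
 m^*(n,b,\rho)=
 \begin{cases}
   n               &\text{if }\rho\ge b-1,\\
   \Theta(n\log n) &\text{if }1<\rho<b-1,\\
   \Theta(n^2)     &\text{if }\rho=1 .
 \end{cases}
\]
So no linearization with $O(n)$ constraints improves the factor of
\eqref{eq:cmp} by a fixed amount, while one additional logarithm suffices to get
arbitrarily close to the standard linearization. When $b$ and $\rho$ depend on
$n$, we determine $m^*$ within a factor $O(\log n)$. We also show that auxiliary
variables are indispensable for these savings. For fixed $b$, improving on $b-1$
takes order $n^2$ constraints without them, order $n^{3/2}$ with $n$ of them,
order $n^{4/3}$ with $2n$ of them, and so on.

We are not aware of earlier bounds on $m^*$ for the intermediate factors, but
several of our tools are borrowed. The constructions adapt the count-min sketch
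of \citet{CM}, the codes of \citet{KS}, and the two-level hashing of
\citet{FKS}. The rank estimate follows the method of \citet{Alon}. Codes and
Alon's bound play corresponding roles for deterministic sketches in \citet{NNW}.
Hashing was used for exact extended formulations by \citet{KPT}, and reasoning
with slack functions goes back to \citet{Yan}. The grid in
Theorem~\ref{thm:aux} resembles the propositional encoding of \citet{Chen}; see
\citet{KPS} for recent work on such encodings.

\section{Approximately Strong Compact Linearization}\label{s:up}

Throughout, $3\le b\le n/2$ and $0<\eps\le1$. Logarithms are natural, and
implicit constants depend only on the parameters shown as subscripts or declared
to be fixed. We write $[q]=\{1,\dots,q\}$ and $v(T)=\sum_{i\in T}v_i$, and
$\chi^T$ is the incidence vector of $T$. We further put
\[
 \nu=\frac n\rho\qquad\text{and, for $\rho>1$,}\qquad
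 \beta=\frac{b-2}{\rho-1}.
\]
If $1<\rho<b-1$, then $\nu>2$ and $\beta>1$.

The standard linearization is large because it multiplies each of the $n$ bounds
$x_i\le1$ by each variable. We first replace these bounds by a short surrogate,
and then multiply the surrogate. An \emph{$(n,s,\rho)$-system}, for an integer
$s$, is a system $\Gamma(v,t)$ of homogeneous linear inequalities in
$v\in\R^n$, $t\in\R$ and nonnegative auxiliary variables that meets two
conditions.

\begin{cond}\label{c:1}
For each $T\subseteq[n]$ with $|T|\le s$, the system $\Gamma(\chi^T,\rho)$ is
solvable.
\end{cond}
\begin{cond}\label{c:2}
If $v\ge0$ and $\Gamma(v,t)$ is solvable, then $v_i\le t$ for all $i\in[n]$.
\end{cond}

\begin{theorem}\label{thm:mult}
Suppose that every $x\in X$ has at most $b$ ones, and that there is an
$(n,b,\rho)$-system with $R$ inequalities and $A$ auxiliary variables. Then any
linearization can be made $\rho$-strong by adding $2nR$ inequalities and $2nA$
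auxiliary variables.
\end{theorem}
\begin{proof}
For $j\in N$, put $u^j_i=y_{ij}$ and $\bar u^j_i=\rho x_i-y_{ij}$ if
$\{i,j\}\in Q$, and $u^j_i=\bar u^j_i=0$ otherwise. With separate auxiliary
variables for each copy, add
\[
 \Gamma(u^j,\rho x_j)\quad\text{and}\quad
 \Gamma\big(\bar u^j,\rho(\rho-x_j)\big)\qquad\text{for all }j\in N .
\]
Let $x\in X$, let $y$ consist of its products, and let
$T=\{i:\{i,j\}\in Q,\ x_i=1\}$. The two arguments then equal $x_j(\chi^T,\rho)$
and $(\rho-x_j)(\chi^T,\rho)$. By Condition~\ref{c:1} and homogeneity, no
$x\in X$ is cut off.

Now consider any point of the new polyhedron. Since $u^j\ge0$ for all $j$,
Condition~\ref{c:2} yields~\eqref{eq:up}. This in turn gives $\bar u^j\ge0$.
Applying Condition~\ref{c:2} again yields
$\rho x_i-y_{ij}\le\rho(\rho-x_j)$, which is~\eqref{eq:low}.
\end{proof}

It remains to find short systems. The second one below has the fewest
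inequalities when $\beta$ is small. The third has a few more, but its total size
is polynomial even if $b$ grows.

\begin{theorem}\label{thm:sys}
Let $1<\rho<b-1$. There are $(n,b,\rho)$-systems with
\begin{enumerate}
\item[(i)] $O(\nu)$ inequalities and no auxiliary variables;
\item[(ii)] $O(\beta^2\log\nu)$ inequalities, or $O_\eps(\beta^2)$ inequalities
 if $\beta\ge\nu^\eps$, and at most $(n+1)^b$ auxiliary variables;
\item[(iii)] $O_\eps(\beta^2\log\nu\,\log^3(2\beta))$ inequalities and auxiliary
 variables, if $\rho\ge1+\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), partition $N$ into $\lceil n/\lfloor\rho\rfloor\rceil$ blocks $G$ of
size at most $\lfloor\rho\rfloor$, and require $v(G)\le t$ for each block.

For (ii) and (iii), we first reduce to a factor of at most two. By convexity and
homogeneity, an $(n',s,\rho')$-system is solvable at $(\theta v,\theta\rho')$
whenever $\theta\ge0$, $v\in[0,1]^{n'}$ and $v([n'])\le s$. In particular, it is
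also a system for every larger factor. If $\rho<2$, let
$(n',s,\rho')=(n,b,\rho)$. Otherwise let $g=\lfloor\rho/2\rfloor\ge\rho/4$ and
\[
 (n',s,\rho')=(\lceil n/g\rceil,\lceil b/g\rceil,2).
\]
In the latter case, partition $N$ into $n'$ blocks of size at most $g$. If
$|T|\le b$, the block sums of $\chi^T/g$ lie in $[0,1]$ and add up to at most
$s$. Hence an $(n',s,2)$-system applied to the block sums of $v$ is an
$(n,b,2g)$-system, and thus an $(n,b,\rho)$-system. So it suffices to construct
$(n',s,\rho')$-systems. Using $b\le3(b-2)$, we have in both cases
\[
 2\le n'\le5\nu,\qquad 2\le s\le13\beta,\qquad
 \frac{s-1}{\rho'-1}\le\gamma:=12\beta .
\]

\emph{Proof of (ii).} Suppose that $h_1,\dots,h_H:[n']\to[q]$ are maps such that
any two distinct indices have the same image under at most $H/\gamma$ of them.
Take a variable $w_T\ge0$ for each $T\subseteq[n']$ with $|T|\le s$, and the
$qH+1$ inequalities
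\[
 v\big(h_\ell^{-1}(c)\big)\le\sum_T|T\cap h_\ell^{-1}(c)|\,w_T
 \quad(\ell\in[H],\ c\in[q]),\qquad\quad \rho'\sum_Tw_T\le t .
\]
Condition~\ref{c:1} holds with $w$ a unit vector. For Condition~\ref{c:2},
average the inequalities with $c=h_\ell(i)$ over $\ell$. This gives
\[
 v_i\le\Big(1+\frac{s-1}{\gamma}\Big)\sum_Tw_T\le t .
\]

To obtain the maps, choose them independently and uniformly at random with
$q=\lceil2\gamma\rceil$ and $H=\lceil12\gamma\log n'\rceil$. By Chernoff's
bound, a given pair collides more than $H/\gamma$ times with probability at most
$e^{-H/(6\gamma)}\le(n')^{-2}$. So suitable maps exist, and
$qH=O(\beta^2\log\nu)$.

If $\beta\ge\nu^\eps$, then $k=\lceil\log n'/\log\gamma\rceil=O_\eps(1)$. Choose
a prime $q\in[k\gamma,2k\gamma]$, identify the indices with distinct polynomials
of degree less than $k$ over $\mathbb F_q$, and use the $H=q$ evaluation maps.
Two indices collide fewer than $k\le H/\gamma$ times, and
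$qH=O_\eps(\beta^2)$.

\emph{Proof of (iii).} Note that $\rho'\ge1+\eps$. Put $\delta=\eps/4$ and
\[
 D=\Big\lceil\log\frac{601s}{\delta}\Big\rceil,\quad
 q=\Big\lceil\frac{5D^2}{\delta}\Big\rceil,\quad
 K=\Big\lceil\frac{2D}{\delta}\Big\rceil,\quad
 H=\Big\lceil\frac{s\log(n'+1)+1}{\delta}\Big\rceil .
\]
For independent uniformly random maps $f:[n']\to[s]$ and
$h_1,\dots,h_K:[n']\to[q]$, let
\[
 \varphi(v)=\max_{c\in[s]}\ \frac1K\sum_{k=1}^K\ \max_{c'\in[q]}\
 v\big(f^{-1}(c)\cap h_k^{-1}(c')\big),
\]
and let $\Phi$ be the average of $H$ independent copies of $\varphi$. For
$v\ge0$, the condition $\Phi(v)\le t$ can be written with one nonnegative
variable per maximum and
\[
 H(sKq+s)+1=O_\eps\big(\beta^2\log\nu\,\log^3(2\beta)\big)
\]
homogeneous inequalities. Condition~\ref{c:2} holds since $\varphi(v)\ge v_i$
for $v\ge0$. We show that Condition~\ref{c:1} holds with positive probability.

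For a map $h$, let $M_h(U)=\max_c|U\cap h^{-1}(c)|$. If $|U|\le D$, then
$M_{h_k}(U)\ge r$ has probability at most $\binom Drq^{1-r}$. As $q\ge D$, we get
\[
 \E\,e^{M_{h_k}(U)-1}\le1+\frac{D^2}{q}\sum_{r\ge2}\frac{e^{r-1}}{r!}
 \le1+\frac{5D^2}{q}\le e^{\delta}.
\]
By Markov's inequality, $\frac1K\sum_kM_{h_k}(U)$ exceeds $1+2\delta$ with
probability at most $e^{-\delta K}\le e^{-2D}$.

Now fix $T$ with $|T|\le s$. We have
\[
 \E\,e^{2M_f(T)}\le s\Big(1+\frac{e^2-1}{s}\Big)^s\le600s ,
\]
so $M_f(T)>D$ has probability at most $600se^{-2D}$. If $M_f(T)\le D$, the
previous estimate applies to each of the $s$ sets $U=T\cap f^{-1}(c)$. Therefore
\[
 \Pr[\varphi(\chi^T)>1+2\delta]\le601se^{-2D}.
\]
Since $\varphi(\chi^T)\le M_f(T)$ always holds, the Cauchy--Schwarz inequality
gives
\[
 \E\,e^{\varphi(\chi^T)-1}\le e^{2\delta}+\sqrt{600s\cdot601se^{-2D}}
 \le e^{2\delta}+\delta\le e^{3\delta}.
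\]
Thus $\Pr[\Phi(\chi^T)>1+4\delta]\le e^{-\delta H}<(n'+1)^{-s}$. There are at
most $(n'+1)^s$ sets $T$, so for some choice of the maps all of them satisfy
$\Phi(\chi^T)\le1+\eps\le\rho'$.
\end{proof}

Adding these systems to the equations~\eqref{eq:cmp} shows that
\begin{equation}\label{eq:ub}
 m^*(n,b,\rho)=O\big(n\min\{\nu,\ \beta^2\log\nu\}\big)
 \qquad\text{for }1<\rho<b-1 .
\end{equation}

\section{Lower Bounds}\label{s:low}

Consider now any $\rho$-strong linearization of the cardinality problem with $m$
constraints. The lower bounds will use only~\eqref{eq:up}. For each $b$-set
$S\subseteq N$, fix a point $p_S$ of the linearization with $x=\chi^S$. Let
$\mathcal R$ index the $m$ constraints together with the bounds on the auxiliary
variables. Write each of them as $\sigma_r\ge0$ or $\sigma_r=0$ with an affine
function $\sigma_r(x,y,z)$. Let $W$ be the span of the $y$-parts of these
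functions, so that $\dim W\le m$.

The starting point is that a derivation of $y_{ij}\le\rho x_j$ can use
$y_e\ge0$ only for pairs $e$ that contain $j$.

\begin{lemma}\label{lem:cert}
For all $i\ne j$, there are a vector $\alpha\in\R_{\ge0}^{N\setminus\{j\}}$ with
$\alpha_i\ge1$, a number $\rho'\le\rho$, and multipliers $\lambda_r$,
$r\in\mathcal R$, nonnegative for inequalities, such that
\begin{enumerate}
\item[(a)] $\sum_{h\ne j}\alpha_hy_{hj}\in W$;
\item[(b)] $\lambda_r\sigma_r(p_S)=0$ for all $r\in\mathcal R$ and all $b$-sets
 $S$ with $j\notin S$;
\item[(c)] $\rho'-\alpha(T)=\sum_r\lambda_r\sigma_r(p_{T\cup\{j\}})\ge0$ for all
 $(b-1)$-sets $T\subseteq N\setminus\{j\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the affine form of Farkas' lemma, there is an identity
\[
 \rho x_j-y_{ij}=\psi(x)+\sum_{e\in Q}\mu_ey_e+\sum_{e\in Q}\mu'_e(1-y_e)
 +\sum_{r\in\mathcal R}\lambda_r\sigma_r
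\]
with $\mu,\mu'\ge0$ and an affine function $\psi$ that is nonnegative on $X$. At
each $p_S$, every summand on the right is nonnegative. If $j\notin S$, the left
hand side vanishes, and hence so does every summand. This gives~(b).

Among the $b$-sets avoiding $j$, some set fails to contain any given pair $e$,
and some set contains any given pair $e\not\ni j$. So $\mu'=0$, and $\mu_e=0$
unless $j\in e$. Moreover, $\psi$ vanishes on all these sets. Exchanging one
element shows that its coefficients outside $j$ are equal, so $\psi$ takes a
constant value $\psi_0\ge0$ on the $b$-sets containing $j$.

Put $\rho'=\rho-\psi_0$, $\alpha_i=1+\mu_{ij}$, and $\alpha_h=\mu_{hj}$ for
$h\ne i,j$. Comparing $y$-parts gives~(a), and evaluating at $p_{T\cup\{j\}}$
gives~(c).
\end{proof}

We denote this vector by $\alpha^{ij}$. It settles the two extreme cases at
once.

\begin{theorem}\label{thm:ends}
We have $m^*(n,b,\rho)\ge n$ for all $\rho\ge1$, with equality if $\rho\ge b-1$.
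Moreover, $\binom n2\le m^*(n,b,1)\le3\binom n2$.
\end{theorem}
\begin{proof}
Summing~(a) over $i$ gives a form $\omega_j\in W$ whose coefficients are
positive on the pairs containing $j$ and zero elsewhere. If
$\sum_jc_j\omega_j=0$, then any two of the $c_j$ are both zero or have opposite
signs. As $n\ge3$, all are zero, and so $\dim W\ge n$.

Let $\rho=1$ and $h\ne i,j$. Since $b-1\ge2$, we may apply~(c) to a set
$T\supseteq\{i,h\}$, which gives $\alpha^{ij}_h=0$. So $W$ contains every
$y_{ij}$. The upper bounds are attained by \eqref{eq:cmp} and~\eqref{eq:std}.
\end{proof}

In between, the vectors $\alpha^{ij}$ are close enough to unit vectors to force
a large rank.

\begin{theorem}\label{thm:rank}
If $1<\rho<b-1$, then $m^*(n,b,\rho)=\Omega(n\min\{\nu,\beta^2\})$. If in
addition $\beta\ge1+\eps$, then
\[
 m^*(n,b,\rho)=\Omega_\eps\Big(n\min\Big\{\nu,\
 \frac{\beta^2\log\nu}{\log(2\beta)}\Big\}\Big).
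\]
\end{theorem}
\begin{proof}
Partition $N=I\cup J$ with $|I|=\lceil n/2\rceil$. For $j\in J$, let $A^j$ be
the $I\times I$ matrix with entries $A^j_{ih}=\alpha^{ij}_h/\alpha^{ij}_i$.
Project $W$ onto the pairs between $I$ and $J$. By~(a), the projection contains
the rows of every $A^j$, and different $j$ use disjoint coordinates. Hence
\begin{equation}\label{eq:sum}
 m\ge\sum_{j\in J}\rank A^j .
\end{equation}

Fix $j\in J$. The matrix $A^j$ is nonnegative with unit diagonal. By~(c), any
$b-2$ or fewer off-diagonal entries of a row add up to at most $\rho-1$. Call an
off-diagonal entry \emph{large} if it exceeds $1/\beta$. Each row has fewer than
$b-2$ large entries, so their sum is at most $\rho-1$.

Select each index of $I$ independently with probability $1/(2\rho)$. Retain a
selected index if the large entries of its row in the selected columns add up to
at most~$1$. By Markov's inequality, each index is retained with probability at
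least $1/(4\rho)$. So $A^j$ has a principal submatrix $B$ of order $p\ge\nu/8$ in
which the large entries of each row add up to at most $1$. Let $r=\rank B\ge1$.

For an integer $k\ge1$, the entrywise $k$th power of $B$ has rank at most
$\binom{r+k-1}{k}$, trace $p$, and squared Frobenius norm at most
$p(2+p\beta^{-2k})$. Every real square matrix $C$ satisfies
$(\operatorname{tr}C)^2\le\rank C\cdot\|C\|_F^2$. Therefore
\begin{equation}\label{eq:pow}
 \binom{r+k-1}{k}\ge\frac{p}{2+p\beta^{-2k}}\ge\frac13\min\{p,\beta^{2k}\}.
\end{equation}
The case $k=1$ and \eqref{eq:sum} prove the first claim.

For the second claim, we may assume $\nu\ge64$, since otherwise $r\ge1$
suffices. Then $\log p\ge\frac12\log\nu$. Put
\[
 k=\Big\lfloor\frac{\log p}{2\log\beta}\Big\rfloor,\qquad
 \kappa=\log\frac{2(1+\eps)^2}{1+(1+\eps)^2}>0 .
\]
If $k\kappa<2\log3$, then $\log\nu/\log(2\beta)=O_\eps(1)$, and the first claim
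implies the second. Otherwise $k\ge1$ and $\beta^{2k}\le p$. For $0<\xi<1$, the
power series of $(1-\xi)^{-r}$ shows that
$\binom{r+k-1}{k}\le\xi^{-k}(1-\xi)^{-r}$. With $\xi=2/(1+\beta^2)$, inequality
\eqref{eq:pow} yields
\[
 \frac{k\kappa}{2}\le k\log\frac{2\beta^2}{1+\beta^2}-\log3
 \le r\log\frac{\beta^2+1}{\beta^2-1}\le\frac{2r}{\beta^2-1}.
\]
Since $k\ge\log p/(4\log\beta)$, we obtain
$r=\Omega_\eps(\beta^2\log\nu/\log(2\beta))$. Now apply~\eqref{eq:sum}.
\end{proof}

Theorem~\ref{thm:rank} and \eqref{eq:ub} are always within a factor $O(\log n)$
of each other. In the following cases, the order of $m^*$ is determined exactly.

\begin{corollary}\label{cor:main}
Let $1<\rho<b-1$.
\begin{enumerate}
\item[(i)] If $b$ and $\rho$ are fixed, then $m^*(n,b,\rho)=\Theta(n\log n)$.
 This order is attained with $O(n\log n)$ auxiliary variables.
\item[(ii)] If $\beta\ge\nu^\eps$, then
 $m^*(n,b,\rho)=\Theta_\eps(n\min\{\nu,\beta^2\})$.
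\end{enumerate}
Moreover, for fixed $\rho$, we have $m^*(n,b,\rho)=o(n^2)$ if and only if
$b=o(\sqrt n)$.
\end{corollary}
\begin{proof}
Parts (i) and (ii) combine Theorems~\ref{thm:mult}, \ref{thm:sys}
and~\ref{thm:rank}. For fixed $\rho$, we have $\beta=\Theta(b)$ and
$\nu=\Theta(n)$. Use~(ii) if $\beta\ge\nu^{1/4}$. Otherwise $b=O(n^{1/4})$, and
\eqref{eq:ub} gives $m^*=O(n^{3/2}\log n)$.
\end{proof}

The equations~\eqref{eq:cmp} involve only $x$ and $y$, and one may hope to
improve on them in the same space. The last theorem shows what this costs, and
how the cost falls as auxiliary variables are admitted.

\begin{theorem}\label{thm:aux}
Let $\tau\ge0$, $L=\lfloor\tau\rfloor$ and $\eta=1-\tau/(L+1)$. Suppose that
$3\le b\le\eta n/4$ and $1\le\rho<b-1$. Then every $\rho$-strong linearization
of the cardinality problem with at most $\tau n$ auxiliary variables has
\[
 \Omega_\tau\big(n\,\nu^{1/(L+1)}\big)
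\]
constraints. This order is attained with $Ln$ auxiliary variables if $L=0$, or
if $L\ge1$ and $\rho\ge\big(1-\frac1{2L+2}\big)(b-1)$.
\end{theorem}
\begin{proof}
Partition $N=I\cup J\cup\{j_0\}$ with $|I|=\lceil\eta n/2\rceil\ge2b$. Let
$\mathcal T$ be the family of $(b-1)$-subsets of $I$. Call a function on
$\mathcal T$ \emph{additive} if it has the form $T\mapsto c(T)$ with
$c\in\R^I$. The vector $c$ is then unique, and constant functions are additive.

For $j\in J$, let $R_j$ consist of those $r\in\mathcal R$ with $\sigma_r(p_S)=0$
for all $S\not\ni j$ and $\sigma_r(p_{T\cup\{j\}})\ne0$ for some
$T\in\mathcal T$. These sets contain only inequalities and are pairwise
disjoint. For $\lambda\in\R^{R_j}$, define
\[
 F_j^\lambda(T)=\sum_{r\in R_j}\lambda_r\sigma_r(p_{T\cup\{j\}})
 \qquad(T\in\mathcal T).
\]
Let $V_j\subseteq\R^{R_j}$ be the subspace on which $F_j^\lambda$ is additive,
and let $d_j$ be its codimension.

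\emph{We first show that $\sum_{j\in J}d_j\le\tau n$.} Let
$\lambda=(\lambda^j)_{j\in J}$ with $\lambda^j\in\R^{R_j}$ be such that no
auxiliary variable occurs in $F=\sum_r\lambda_r\sigma_r$. This imposes at most
$\tau n$ linear conditions. For $T\in\mathcal T$, we have
$F(p_{T\cup\{j_0\}})=0$, and thus
\[
 F_j^{\lambda^j}(T)=F(p_{T\cup\{j\}})-F(p_{T\cup\{j_0\}}).
\]
Since $F$ is affine in $(x,y)$ and the products inside $T$ cancel, the right
hand side is additive. So $\lambda^j\in V_j$ for all $j$, and comparing
codimensions proves the claim.

\emph{Next, we show that $|R_j|^{d_j+1}\ge|I|/(4\rho)$.} Consider the pointed
cone $C_j=V_j\cap\R_{\ge0}^{R_j}$. An extreme ray of $C_j$ is determined by its
support, which is nonempty and has at most $d_j+1$ elements. So there are at
most $|R_j|^{d_j+1}$ extreme rays.

For $\lambda\in C_j$, let $c^\lambda\in\R^I$ represent $F_j^\lambda$. It depends
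linearly on $\lambda$, and $v\mapsto\langle c^\lambda,v\rangle$ is nonnegative on
\[
 \Delta=\operatorname{conv}\{\chi^T:T\in\mathcal T\}
 =\{v\in[0,1]^I:v(I)=b-1\}.
\]
Put $\theta=\min\{2\rho,b-1\}>\rho$ and
\[
 v^i=\theta\chi^{\{i\}}+\frac{b-1-\theta}{|I|}\,\chi^I\qquad(i\in I).
\]
The average of $4\rho$ or more of these points has coordinates at most
$\frac12+\frac12$, so it lies in $\Delta$. Hence each $\lambda\in C_j$ satisfies
$\langle c^\lambda,v^i\rangle<0$ for fewer than $4\rho$ indices $i$.

On the other hand, fix $i\in I$ and restrict the multipliers of
Lemma~\ref{lem:cert} to $R_j$. By (b) and~(c), this gives $\lambda\in C_j$ with
$F_j^\lambda(T)=\rho'-\alpha^{ij}(T)$. As $v^i\ge0$ and $v^i(I)=b-1$, we get
\[
 \langle c^\lambda,v^i\rangle=\rho'-\sum_{h\in I}\alpha^{ij}_hv^i_h
 \le\rho-\theta<0 .
\]
So for each $i\in I$, some extreme ray is negative at $v^i$. There are thus at
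least $|I|/(4\rho)$ extreme rays, as claimed.

By the first claim, at most $\tau n/(L+1)=(1-\eta)n$ indices $j$ have $d_j>L$.
Since $\eta n\ge12$, at least $\eta n/2-2\ge\eta n/3$ indices of $J$ have
$d_j\le L$. Using $m\ge n$ from Theorem~\ref{thm:ends}, we conclude that
\[
 (1+2\tau)\,m\ge m+2\tau n\ge\sum_{j\in J}|R_j|
 \ge\frac{\eta n}{3}\Big(\frac{\eta\nu}{8}\Big)^{1/(L+1)} .
\]

\emph{It remains to attain the bound.} For $L=0$, use \eqref{eq:std} if
$\rho=1$. Otherwise apply Theorems~\ref{thm:mult} and~\ref{thm:sys}(i)
to~\eqref{eq:cmp}.

For $L\ge1$, let $g=\lfloor(b-1)/2\rfloor\ge\rho/3$ and
$q=\lceil(n/g)^{1/(L+1)}\rceil$. Choose a map $(h_0,\dots,h_L):N\to[q]^{L+1}$
that takes no value more than $g$ times. Add to \eqref{eq:cmp} the $n(L+1)q$
inequalities
\[
 \sum_{i\ne j:\ h_\ell(i)=c}y_{ij}\le w_{j\ell}\qquad
 \text{for all }j\in N,\ 0\le\ell\le L,\ c\in[q],
\]
where $w_{j1},\dots,w_{jL}$ are auxiliary variables and $w_{j0}$ abbreviates
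$(L+1)\rho x_j-\sum_{\ell\ge1}w_{j\ell}$.

Let $x=\chi^S\in X$. If $j\notin S$, set $w_{j\ell}=0$. If $j\in S$, let
$c_\ell$ be a most frequent value of $h_\ell$ on $S\setminus\{j\}$, and let
$M_\ell$ be its frequency. At most $g$ indices agree with $(c_0,\dots,c_L)$ in
every position, so
\[
 \sum_{\ell=0}^LM_\ell\le L(b-1)+g\le(L+1)\rho .
\]
Thus $w_{j\ell}=M_\ell$ for $\ell\ge1$ is feasible, and no $x\in X$ is cut off.

Adding the inequalities with $c=h_\ell(i)$ over $\ell$ gives~\eqref{eq:up}. If
$b\ge4$, then $\rho\ge2$, and \eqref{eq:low} is automatic. If $b=3$, then
$\frac32\le\rho<2$. The cardinality equation and \eqref{eq:cmp} show that the
variables $y_e$ with $i,j\notin e$ add up to $3-2(x_i+x_j)+y_{ij}$. Hence
$y_{ij}\ge\max\{0,2(x_i+x_j-\frac32)\}$, which implies~\eqref{eq:low}.
\end{proof}

\section{Applications}

\subsection{Heaviest Subgraph Problem}\label{ss:sub}

Consider maximizing $c^Tx+d^Ty$ with $d\ge0$ over the cardinality problem. For a
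linearization, \eqref{eq:up} is equivalent to the following guarantee: for all
such $c$ and $d$, its linear programming bound is at most the standard bound for
the objective $c^Tx+\rho d^Ty$. Indeed, setting $y_{ij}=\min\{x_i,x_j\}$ always
satisfies~\eqref{eq:std}, which proves one direction. The objective
$y_{ij}-\rho x_j$ proves the other.

In particular, for $c\ge0$ and fixed $b$ and $\eps$,
Corollary~\ref{cor:main} provides a single linearization with $O(n\log n)$
constraints whose bound is always within a factor $1+\eps$ of the standard
bound. The compact linearization alone can lose the full factor $b-1$. To see
this, let $n\ge b(b-1)$ be even, let $c=0$, and let $d$ be the incidence vector
of a perfect matching. The standard bound is $b/2$. The point with $x_i=b/n$ and
$y=\frac{b(b-1)}{n}d$ satisfies \eqref{eq:cmp} and has value $b(b-1)/2$.

\subsection{Quadratic Factor Problems}

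\citet{M17} applies his theorem for right hand side two to the degree equations
of the symmetric quadratic traveling salesman problem, recovering the
linearization of \citet{FH}. Suppose that we ask instead for a $b$-regular
spanning subgraph of the complete graph on $p$ vertices, again with costs on
pairs of adjacent edges. Each product belongs to exactly one degree equation,
and each of these equations defines a cardinality problem with $n=p-1$. For fixed
$b\ge3$ and $\eps$, treating them separately gives a $(1+\eps)$-strong
linearization with $O(p^2\log p)$ constraints. The standard one has
$\Theta(p^3)$.

\section{Conclusion}

For a cardinality equation with a fixed right hand side $b\ge3$, the factor
$b-1$ of the compact linearization is asymptotically the best that a linear
number of constraints can achieve. Every fixed factor strictly between $1$ and
$b-1$ costs $\Theta(n\log n)$ constraints, and only the factor $1$ costs
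quadratically many. Without auxiliary variables, every improvement costs
quadratically many.

The lower bounds concern formulations that keep all product variables of a
cardinality problem. We have counted constraints rather than nonzero
coefficients, and we make no claim about running times. Two questions remain
open. For $\beta\ge1+\eps$, our bounds on $m^*$ may still differ by a factor of
order $\log(2\beta)$. Also, for $L\ge1$, we have shown Theorem~\ref{thm:aux} to
be tight only in the stated range of $\rho$.

\end{document}
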